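\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\env}{\mathsf{env}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\ldr}{\mathsf{ldr}}
\newcommand{\nocas}{\mathsf{nocas}}
\newcommand{\acyc}{\mathsf{acyc}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\fail}{\mathsf{assert}\ \mathtt{false}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}

\title{Environment Threads as Procedure Calls:\\
Short Proofs for Release-Acquire with a CAS-Free Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

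\begin{abstract}
We consider safety verification under the release-acquire (RA) semantics for systems over a finite, explicitly given data domain. A system has finitely many distinguished threads and arbitrarily many identical environment threads, and the latter do not use compare-and-swap (CAS). Godbole, Krishna and Meyer showed that the problem is \PSPACE-complete if the distinguished threads are loop-free, and \NEXP-complete if one of them may loop.

We give short, self-contained proofs of both results. We treat a load from the environment as a procedure call, in which a fresh thread produces the message just before it is read. The resulting semantics is equivalent to RA for safety, and a call never needs a nested call for the same variable and value. In the loop-free case, a direct simulation with a stack therefore runs in polynomial space. The other upper bound needs one further shortening argument, and the two lower bounds share one gadget.
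\end{abstract}

\section{Introduction}

Release-acquire (RA) is the fragment of the C/C++11 memory model in which every store is a release and every load is an acquire. Its memory is a growing pool of timestamped messages. Each thread has a \emph{view}, which records the latest timestamp it knows for every variable. A thread cannot load a message older than its view, and a load passes the view of the writer on to the reader. Safety verification under RA is undecidable for finitely many finite-state threads~\cite{AAAK}, even without compare-and-swap (CAS)~\cite{CP}. Godbole, Krishna and Meyer~\cite{GKM} found that the picture is much better for \emph{parameterized} systems, in which the number of threads is arbitrary.

\medskip\noindent\textbf{Problem Statement.}
A system $\env\parallel\dis_1\parallel\dots\parallel\dis_n$ consists of $n$ \emph{distinguished} threads, each with its own program, and any number of \emph{environment} threads, which share one program. Safety verification asks whether, for some number of environment threads, some computation violates an assertion. As in~\cite{GKM}, the annotation $\acyc$ marks a loop-free program and $\nocas$ a program without CAS. We reprove the following theorem.

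\begin{theorem}[Godbole, Krishna, Meyer]\label{thm:main}
Over a finite data domain listed in the input, safety verification under RA is
\begin{enumerate}
\item[(a)] \PSPACE-complete for $\env(\nocas)\parallel\dis_1(\acyc)\parallel\dots\parallel\dis_n(\acyc)$, with hardness already for $\env(\nocas,\acyc)$;
\item[(b)] \NEXP-complete if one unrestricted distinguished thread, the \emph{leader} $\ldr$, is added, with hardness already for $\env(\nocas,\acyc)\parallel\ldr(\nocas)$.
\end{enumerate}
\end{theorem}

The upper bounds allow loops in the environment and CAS in all distinguished threads, and $n$ may be part of the input. The lower bounds hold for the register-free programs of~\cite{GKM}, and in (a) only the value $1$ is ever stored.

\medskip\noindent\textbf{Contributions.}
The contribution is the proof. It uses no lemma of~\cite{GKM}. From the literature it takes only Savitch's theorem and the hardness of QBF and of square tiling. Part~(a) is proved in Sections~\ref{sec:demand}, \ref{sec:loopfree} and~\ref{sec:pspace}, and Sections~\ref{sec:leader} and~\ref{sec:nexp} add part~(b).

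\smallskip\noindent\textbf{An On-Demand Semantics.}
In~\cite{GKM}, environment messages stay in memory and are reused. Justifying this requires copying and superposing whole computations. We instead give every load of an environment message a private writer, which runs immediately before the load. Environment messages then need not be remembered at all. Their timestamps may collide, and soundness amounts to breaking ties by the time of writing.

\smallskip\noindent\textbf{Loop-Free Setting.}
The original proof encodes the problem into Datalog with a cache, bounds the cache through the fan-in and height of dependency graphs, and then linearizes the Datalog program. In our semantics the private writers already form a call stack. Only the bound on its height is needed.

\smallskip\noindent\textbf{Leader Setting.}
The same call trees have exponential size, so they access only exponentially many timestamps. Between these timestamps we cut repetitions out of the leader's run.

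\smallskip\noindent\textbf{Lower Bounds.}
One lemma shows that the environment can evaluate a quantifier prefix over a loop-free test. Testing a CNF formula gives (a). Testing a letter of a word written by the leader gives (b), with no need to evaluate circuits in views.

\medskip\noindent\textbf{Related Work.}
The closest work is~\cite{GKM}, to which all our comparisons refer. Its \PSPACE{} result was published in~\cite{KGMC}. We keep several of its ideas: merging the environment timestamps between two distinguished ones, shortening a dependency chain that repeats a variable and value, and shortening the leader while tracking the messages it can reread. Encoding truth values by zero entries of views, and the indexing pattern of Section~\ref{sec:nexp}, also come from there.

Duplicating an anonymous thread is the copycat argument for leader-contributor systems~\cite{Hague,EGM}. Trees of single-thread runs, in which children supply the messages of their parent, appear as unfolding trees for broadcast networks in~\cite{GMW}. Our depth bound is the usual pruning of a derivation tree with a repeated nonterminal. Inserting timestamps between existing ones is familiar from the dense timestamps of~\cite{Kang}, and our quantifier gadget resembles term resolution for QBF~\cite{GNT}.

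\section{The Release-Acquire Semantics}\label{sec:ra}

\subsection{Programs}

Threads run non-deterministic while-programs with local registers, sequencing, choice $\oplus$ and iteration. They access a finite set $\Var$ of shared variables. The data domain $\Dom\supseteq\{0,1\}$ is listed in the input, the initial value is $0$, and expressions can be evaluated in polynomial time. Throughout, \emph{exponential} means at most $2^{p(s)}$ for a polynomial $p$ in the input size $s$.

We need only the following facts. A \emph{local state}, consisting of a control location and a register valuation, has polynomially many bits. Transitions between local states are recognizable in polynomial time. They are silent or labelled $\mathsf{ld}(x,d)$, $\mathsf{st}(x,d)$ or $\mathsf{cas}(x,d,d')$, with $x\in\Var$ and $d,d'\in\Dom$. A loop-free thread takes polynomially many steps.

For the upper bounds we assume that only $\dis$ threads contain $\fail$. Indeed, an $\env$ thread can instead store $1$ to a new variable, which an additional loop-free $\dis$ thread loads before failing.

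\subsection{Views, Messages and Transitions}

A \emph{view} is a map $V:\Var\to\mathbb N$. Views are ordered pointwise, and $\sqcup$ is the pointwise maximum. A \emph{message} is a triple $(x,d,W)$ of a variable, a value and a view. Its \emph{timestamp} is $W(x)$. A configuration consists of a set $M$ of messages, the \emph{memory}, together with a local state and a view for every thread. Initially all views are $\mathbf 0$ and $M=\{(x,0,\mathbf 0):x\in\Var\}$.

In a step, one thread takes a local transition. Silent transitions change only its local state. For a thread with view $V$, the others act as follows.
\begin{description}
\item[Load $\mathsf{ld}(x,d)$.] Pick $(x,d,W)\in M$ with $V(x)\le W(x)$. The view becomes $V\sqcup W$.
\item[Store $\mathsf{st}(x,d)$.] Pick $t>V(x)$ that is not the timestamp of a message on $x$ in $M$. The view becomes $V[x\mapsto t]$, and $(x,d,V[x\mapsto t])$ is added to $M$.
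\item[CAS $\mathsf{cas}(x,d,d')$.] In one step, load some $(x,d,W)$ and then store $d'$ with $t=W(x)+1$.
\end{description}
Below, ``load'' and ``store'' include the two halves of a CAS. A \emph{computation} is a finite sequence of steps from the initial configuration. The view of a thread only grows, and it dominates the view of every message the thread has loaded or stored.

We will twice shorten the time axis. To \emph{drop} some positive timestamps of $x$ is to merge each of them with its predecessor. Formally, let $f_x(t)$ be the number of undropped timestamps in $\{1,\dots,t\}$, and replace every view $V$ by the view $f(V)$ with entries $f_x(V(x))$.

\begin{lemma}[Dropping Timestamps]\label{lem:drop}
The map $f$ preserves $\mathbf 0$, $\sqcup$ and the relation $\le$ between entries, and it keeps undropped timestamps distinct. A store at an undropped timestamp remains strictly above the previous view of its thread. If it is part of a CAS, it remains adjacent to the loaded message.
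\end{lemma}
\begin{proof}
Each $f_x$ is non-decreasing, $f_x(0)=0$, and $f_x(t)=f_x(t-1)+1$ for undropped $t>0$.
\end{proof}

\section{An On-Demand Semantics}\label{sec:demand}

In this section the environment is CAS-free and the $\dis$ threads are arbitrary. For each variable $x$, fix a finite set $R_x\ni 0$ of \emph{reserved} timestamps, intended for initial and $\dis$ messages. All other timestamps of $x$ are \emph{open}.

\begin{definition}\label{def:der}
A \emph{derivation} of a message over a memory $M$ is a run of a single $\env$ thread, from its initial local state and view $\mathbf 0$, whose last step is a store producing that message. The run follows the RA rules with two changes.
\begin{enumerate}
\item[(D1)] A store of $d$ to $x$ from view $V$ moves to any view $W\ge V$ with $W(x)$ open, and produces $(x,d,W)$. The timestamp need not be fresh, and $M$ is unchanged.
\item[(D2)] A loaded message either belongs to $M$ or comes with its own derivation over $M$, which we refer to as a \emph{call}.
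\end{enumerate}
The definition is inductive, so a derivation is a finite tree of runs. Its \emph{size} is its total number of steps, and its \emph{depth} is the largest number of runs on a branch.
\end{definition}

\begin{definition}
An \emph{on-demand computation} consists of a choice of the sets $R_x$ and a computation of the $\dis$ threads alone. It follows the RA rules, except that stores must use reserved timestamps, and loads may also pick any message derivable over the current memory.
\end{definition}

Every load still checks $V(x)\le W(x)$ and joins the views, and every CAS still stores at $W(x)+1$. For example, let the environment run $x:=1\oplus x:=2$, and let $R_x=\{0\}$. A $\dis$ thread can load $1,2,1,2,\dots$ from $x$, making a new call each time, with all these messages at timestamp $1$.

\begin{theorem}[Soundness and Completeness]\label{thm:sem}
Consider a system $\env(\nocas)\parallel\dis_1\parallel\dots\parallel\dis_n$ and a sequence $\sigma$ of $\ell$ local transitions of its $\dis$ threads. The following are equivalent.
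\begin{enumerate}
\item[(i)] The $\dis$ threads perform $\sigma$ in some RA computation.
\item[(ii)] They perform $\sigma$ in an on-demand computation in which all reserved timestamps and all view entries are at most $2\ell+1$.
\item[(iii)] They perform $\sigma$ in some on-demand computation.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)$\Rightarrow$(ii).}
Let $R_x$ consist of the timestamps of the initial and $\dis$ messages on $x$. Drop every $t>0$ for which both $t$ and $t-1$ are open. This shrinks each maximal interval of open timestamps to a point and leaves at most $2\ell+1$ positive timestamps. Reserve $f_x(R_x)$, so that open timestamps stay open. By Lemma~\ref{lem:drop}, all loads and all $\dis$ steps still obey their rules, and all $\env$ stores obey (D1).

By induction along the computation, every $\env$ message is derivable over the initial and $\dis$ messages present when it is stored: take the run of its writer up to that store, and attach the derivations of the $\env$ messages it loads. Memory only grows, so erasing the $\env$ steps gives (ii).

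\smallskip\noindent\textbf{(ii)$\Rightarrow$(iii)} is trivial.

\smallskip\noindent\textbf{(iii)$\Rightarrow$(i).}
Immediately before each load of a derived message, execute its derivation in a fresh $\env$ thread, and treat the calls of that thread in the same way. Number the resulting steps $1,2,\dots$. The last message of each $\env$ thread is loaded exactly once, in the very next step, and no other $\env$ message is loaded. It remains to repair the timestamps.

We use pairs in lexicographic order. A message with old timestamp $t$ gets the new timestamp
\[
\begin{array}{ll}
(t,0) & \text{if it is an initial or $\dis$ message,}\\
(t,\infty) & \text{if it is an $\env$ message loaded by a CAS,}\\
(t,i) & \text{if it is any other $\env$ message, stored in step $i$.}
\end{array}
\]
These are distinct on each variable. In the second case this is because the CAS stores at the old timestamp $t+1$, which can happen only once.

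Recompute all views by the RA updates, starting from entries $(0,0)$: a load joins, and a store overwrites one entry. By induction on the steps, each new entry for $x$ is the new timestamp of a message on $x$ that already exists, and its first component is at most the corresponding old entry. An entry $(t,\infty)$ never spreads, because its writer stops and its only reader overwrites it in the same step.

So suppose that step $i$ accesses a message on $x$ with old timestamp $t$. Let $v$ and $(s,j)$ be the old and the new entry for $x$ of the moving thread before the step. Then $s\le v$ and $j<i$. We check the RA conditions.
\begin{itemize}
\item \emph{Plain $\dis$ store.} Here $v<t$, so $(s,j)<(t,0)$.
\item \emph{$\env$ store.} Here $v\le t$, so $(s,j)<(t,i)<(t,\infty)$.
\item \emph{Load of an $\env$ message.} The message was stored in step $i-1$, and $v\le t$. So $(s,j)\le(t,i-1)<(t,\infty)$.
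\item \emph{Load of another message.} Here $v\le t$ and $t$ is reserved. The only new timestamp on $x$ with first component $t$ is $(t,0)$, so $(s,j)\le(t,0)$.
\item \emph{CAS.} It loads either $(t,\infty)$, or $(t,0)$ with $t$ reserved, and it stores $(t+1,0)$. In both cases no new timestamp on $x$ lies in between.
\end{itemize}
Finally, replace each pair by its rank among the new timestamps of its variable, counting from $0$. This preserves the order and makes the two timestamps of every CAS consecutive. The result is an RA computation.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sem} takes the place of the equivalence theorem of~\cite{GKM}, which concerns a different semantics. There, loading an $\env$ message involves no timestamp check and moves the reader at least into the gap after its current timestamp. As printed, that rule does not test whether a CAS has closed the gap. If one $\dis$ thread stores $1$ to $x$ and changes it to $2$ by CAS, while the environment stores $3$, the rule lets another thread load $1,3,2$. RA forbids this. Keeping the ordinary load rule avoids the problem.
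\end{remark}

\section{Safety Verification with Loop-Free Threads}\label{sec:loopfree}

\begin{theorem}\label{thm:pspace}
Safety verification for $\env(\nocas)\parallel\dis_1(\acyc)\parallel\dots\parallel\dis_n(\acyc)$ is in \PSPACE.
\end{theorem}

We only have to bound the nesting of calls. Put $N=|\Var|\cdot|\Dom|$. A derivation is \emph{minimal} if no smaller one derives the same message over the same memory.

\begin{lemma}[Shallow Derivations]\label{lem:depth}
Consider a derivation of $(x,d,W)$.
\begin{enumerate}
\item[(a)] All views in it are at most $W$.
\item[(b)] If $W\le W'$ and $W'(x)$ is open, then $(x,d,W')$ has a derivation of the same size.
\item[(c)] If it is minimal, its depth is at most $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Views grow along a run, and a caller joins the final view of the run it calls.

(b) Let the last store pick $W'$.

(c) A branch with more than $N$ runs contains a derivation of some $(y,e,U')$ with a derivation of some $(y,e,U)$ strictly inside it. By (a), $U\le U'$. By (b), the inner derivation can be made to produce $(y,e,U')$ and can replace the outer one. This reduces the size.
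\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Let $\ell$ be a polynomial bound on the total number of $\dis$ steps. Guess the sets $R_x\subseteq\{0,\dots,2\ell+1\}$, and guess step by step an on-demand computation with view entries at most $2\ell+1$. Execute derivations on a stack of at most $N$ frames. A frame holds the local state, the view and the pending load of one $\env$ thread. A call pushes an initial frame. After a store, the top frame may be popped, handing its message to the load that called it. Accept when a $\dis$ thread fails an assertion.

The procedure is correct by Theorem~\ref{thm:sem} and Lemma~\ref{lem:depth}(a,c). Besides the sets $R_x$, it keeps at most $\ell+|\Var|$ messages and $n+N$ threads, each of polynomial size. Non-deterministic polynomial space equals \PSPACE{}~\cite{Savitch}.
\end{proof}

The bound is phrased in~\cite{GKM} as a non-deterministic polynomial-time reduction to query evaluation in linear Datalog. This form follows as well, since that problem is \PSPACE-complete~\cite{GP}.

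\section{Safety Verification with a Leader}\label{sec:leader}

\begin{theorem}\label{thm:nexp}
Safety verification for $\env(\nocas)\parallel\dis_1(\acyc)\parallel\dots\parallel\dis_n(\acyc)\parallel\ldr$ is in \NEXP.
\end{theorem}

We bound first the derivations and then the computation that uses them.

\begin{lemma}\label{lem:size}
Minimal derivations have exponential size.
\end{lemma}
\begin{proof}
Let $Q$ be the set of local states of $\env$. If two steps of a run start in the same local state, cut out the loop between these two visits. This can only lower the view. So the following loads remain enabled, and the next store can pick the same view as before. Hence every run in a minimal derivation has at most $|Q|$ steps. By Lemma~\ref{lem:depth}(c), the size is at most $|Q|+|Q|^2+\dots+|Q|^N$.
\end{proof}

\begin{lemma}[Short Witnesses]\label{lem:short}
For the systems of Theorem~\ref{thm:nexp}, a shortest on-demand computation that violates an assertion has exponential length.
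\end{lemma}
\begin{proof}
A load of a derived message $(x,d,W)$ by the leader is a \emph{first load} if the leader has not loaded a derived message with the same $x$ and $d$ before. Otherwise it is a \emph{repeat}.

For a repeat from view $V$, it suffices that $W(x)$ is open and $V(x)\le W(x)$. Indeed, the message of the first load has a view below $V$, so $(x,d,V\sqcup W)$ is derivable by Lemma~\ref{lem:depth}(b). This message has timestamp $W(x)$, and loading it has the same effect as loading $(x,d,W)$.

\smallskip\noindent\textbf{Signatures.}
Call a step \emph{special} if it makes a first load or belongs to a loop-free thread. There are polynomially many special steps. Fix a minimal derivation for each derived message that they load. \emph{Mark} the pair $(x,t)$ if a message on $x$ with timestamp $t$ is loaded or stored in a special step or in a fixed derivation. By Lemma~\ref{lem:size}, there are exponentially many marks. The \emph{signature} of a configuration with memory $M$ and leader view $V$ consists of
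\begin{enumerate}
\item[(S1)] the leader's local state and the number of special steps taken so far;
\item[(S2)] the number of marked pairs $(x,t)$ with $t\le V(x)$;
\item[(S3)] the set of variables $x$ for which $V(x)$ is open;
\item[(S4)] the set of pairs $(x,d)$ such that some $(x,d,W)\in M$ has $W\le V$ and $W(x)=V(x)$.
\end{enumerate}
There are exponentially many signatures. So it suffices to shorten any computation in which a configuration $c$ and a later one $c'$ have the same signature.

\smallskip\noindent\textbf{The cut.}
Let $V\le V'$ be the leader's views in $c$ and $c'$. By (S1), the steps between them are non-special steps of the leader, and all local states in $c$ and $c'$ agree. Delete these steps. For every $x$, drop the timestamps $t$ with $V(x)<t\le V'(x)$, both in the remaining steps and in the fixed derivations. For undropped $t$, reserve $f_x(t)$ exactly if $t$ was reserved. Since $f(V)=f(V')$, the two parts of the leader's run fit together. The final local states are unchanged.

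We check that the remaining steps are legal. Every deleted message has a dropped timestamp. By (S2), no marked timestamp is dropped. Before $c$, the leader accesses only timestamps at most $V(x)$. After $c'$, it stores above $V'(x)$ and loads at or above $V'(x)$. So the only remaining accesses to dropped timestamps are non-special loads of the leader, after $c'$, at timestamp $V'(x)$. By Lemma~\ref{lem:drop}, all stores, special steps and fixed derivations therefore stay legal, as do all loads from memory at undropped timestamps. Two kinds of load are left.
\begin{itemize}
\item \emph{A repeat.} Its first load survives, and its timestamp stays at or above the leader's view. The timestamp also stays open, by (S3) if it was $V'(x)$. As noted above, this suffices.
\item \emph{A load of $(x,d,W)$ from memory, where $W(x)=V'(x)$ is dropped.} The message was stored in a deleted step, so $W\le V'$. By (S4), the memory of $c$ contains some $(x,d,W_0)$ with $W_0\le V$ and $W_0(x)=V(x)$. After dropping, the two messages have the same timestamp. Both have views below $f(V)=f(V')$, hence below the leader's current view. So the leader can load the older message with the same effect.
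\end{itemize}
We have obtained a shorter on-demand computation that violates an assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nexp}]
By Theorem~\ref{thm:sem} and Lemmas~\ref{lem:size} and~\ref{lem:short}, an unsafe system has a violating on-demand computation of exponential length whose derivations have exponential size. The construction for (iii)$\Rightarrow$(i) turns it into an RA computation of exponential length, with timestamps bounded by that length. Guess such an RA computation and check it.
\end{proof}

\section{Lower Bounds I: \PSPACE-hardness of $\env(\nocas,\acyc)$}\label{sec:pspace}

We write $x!$ for a store of $1$ to $x$, and $x?d$ for a load from $x$ that blocks unless it returns $d$. As in~\cite{GKM}, a program is \emph{register-free} if it uses only such loads and stores of constants.

\subsection{A Gadget for Quantifiers}

Fix a prefix $\mathsf Q_1z_1\cdots\mathsf Q_kz_k$ of Boolean quantifiers. We use one shared variable for each \emph{literal} $z_i$ or $\bar z_i$, and \emph{flags} $a_0,\dots,a_k,b_1,\dots,b_k$. A thread stores to a literal in order to rely on it. Loading $0$ from a literal certifies that no thread the reader depends on has relied on it.

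Let $\test$ be a loop-free program that stores only by $\lambda!$ for literals $\lambda$, and that loads neither literals nor flags. The environment program is the choice among the following branches.
\[
\begin{array}{ll}
\test;\ a_k! & \\[2pt]
a_i?1;\ (z_i?0\oplus\bar z_i?0);\ a_{i-1}! & \text{for each $i$ with } \mathsf Q_i=\exists,\\[2pt]
a_i?1;\ z_i?0;\ b_i! & \text{for each $i$ with } \mathsf Q_i=\forall,\\[2pt]
a_i?1;\ \bar z_i?0;\ b_i?1;\ a_{i-1}!\qquad & \text{for each $i$ with } \mathsf Q_i=\forall.
\end{array}
\]
Fix any reserved sets, and a memory $M$ reached by $\dis$ threads in which all views are $0$ on literals and flags. For an assignment $\alpha$ to $z_1,\dots,z_k$, let $\varphi(\alpha)$ mean that $\test$ can run to its end from view $\mathbf 0$, loading from $M$ and storing only to literals that are true under $\alpha$.

\begin{lemma}\label{lem:quant}
Some message $(a_0,1,W)$ is derivable over $M$ if and only if $\mathsf Q_1z_1\cdots\mathsf Q_kz_k\,\varphi$ is true.
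\end{lemma}
\begin{proof}
A view \emph{fits} an assignment $\alpha$ to $z_1,\dots,z_i$ if it is $0$ on every literal that $\alpha$ makes false. We show by downward induction on $i$ that
\begin{quote}
$\mathsf Q_{i+1}z_{i+1}\cdots\mathsf Q_kz_k\,\varphi$ holds under $\alpha$ if and only if some $(a_i,1,W)$ with $W$ fitting $\alpha$ is derivable.
\end{quote}
When we construct a derivation, each store raises only the entry of its own variable. Timestamps never obstruct loading $1$ from a flag, since Lemma~\ref{lem:depth}(b) lets us raise that flag's entry in the message.

Let $i=k$. A store $\lambda!$ makes the entry of $\lambda$ positive for good, and loads from $M$ do not change the entries of literals. So the first branch can end in a view fitting $\alpha$ exactly if $\varphi(\alpha)$ holds.

Assume the claim for $i$, and let $\alpha$ assign $z_1,\dots,z_{i-1}$. Only the initial message on a literal $\lambda$ has value $0$. Hence $\lambda?0$ is enabled exactly if the view is $0$ on $\lambda$, and it leaves the view unchanged. It follows that $a_i?1;\,z_i?0$ can end in a view fitting $\alpha$ exactly if some derivable $(a_i,1,W)$ has $W$ fitting $\alpha[z_i\mapsto\mathit{false}]$. The same holds for $\bar z_i$ and $\alpha[z_i\mapsto\mathit{true}]$. The existential branch requires one of these two conditions. The two universal branches together require both, because a join fits $\alpha$ exactly if both joined views do. This is the claim for $i-1$.
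\end{proof}

\subsection{The Reduction}

\begin{theorem}\label{thm:pspacehard}
Safety verification for $\env(\nocas,\acyc)$ is \PSPACE-hard, even for register-free programs that store only the value $1$.
\end{theorem}
\begin{proof}
Truth of prenex quantified Boolean formulas with a CNF matrix is \PSPACE-complete~\cite{SM}. Given such a formula with clauses $C_1,\dots,C_r$, use its prefix and
\[
\test\;=\;\Bigl(\bigoplus_{\lambda\in C_1}\lambda!\Bigr);\ \dots;\ \Bigl(\bigoplus_{\lambda\in C_r}\lambda!\Bigr).
\]
Over the initial memory, $\varphi$ is the matrix of the formula. By Theorem~\ref{thm:sem} and Lemma~\ref{lem:quant}, a $\dis$ thread running $a_0?1;\,\fail$ can fail exactly if the formula is true. This thread stores nothing, so making it another branch of the environment does not change the answer.
\end{proof}

Theorems~\ref{thm:pspace} and~\ref{thm:pspacehard} prove Theorem~\ref{thm:main}(a).

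\section{Lower Bounds II: \NEXP-hardness with a Leader}\label{sec:nexp}

We reduce from the following \NEXP-complete tiling problem~\cite{GI}. We are given a finite set $T$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq T\times T$, a tile $\tau_0$, and a number $K$ in binary. The question is whether some $K\times K$ array of tiles has $\tau_0$ in its four corners, all horizontally adjacent pairs in $\mathit{Hor}$, and all vertically adjacent pairs in $\mathit{Ver}$. Let $m\ge1$ be least with $2^m\ge K^2$, and let $\Dom$ be the disjoint union of $\{0,\dots,m\}$ and $T$.

\medskip\noindent\textbf{The Leader.}
The leader guesses two $K\times K$ arrays $u$ and $v$ row by row, with $v$ one row behind, so that it picks $u(r,c)$ and $v(r-1,c)$ together. It checks the corners and the horizontal pairs of $u$, and it checks $(v(r-1,c),u(r,c))\in\mathit{Ver}$. A tiling exists exactly if these checks can be passed with $u=v$.

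Read both arrays as words, padded with $\tau_0$ to length $2^m$. Define
\[
\enc(\tau)=\tau\quad(\tau\in T),\qquad
\enc(ww')=\enc(w)\cdot i\cdot\enc(w')\quad(|w|=|w'|=2^{i-1}).
\]
While guessing, the leader stores $\enc(u)$ to a variable $g$ and $\enc(v)$ to a variable $h$, one symbol at a time. When it has finished, it runs $a_0?1;\,\fail$.

With positions counted from $0$, the separator before position $p>0$ is one more than the number of trailing zeros of $p$ in binary. So the leader needs only a constant number of tiles and of $O(m)$-bit counters. It keeps them in shared variables of its own, one per tile or bit. This works because the only writer of a variable always loads its own latest store. The leader thus has a register-free, CAS-free program of polynomial size.

\medskip\noindent\textbf{The Environment.}
We use the gadget of Section~\ref{sec:pspace} to check $u=v$ in the form
\[
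\forall p<2^m\ \ \exists\tau\in T\ \ \forall y\in\{g,h\}:\quad
\text{the word encoded on $y$ has $\tau$ at position $p$.}
\]
Each of $p,\tau,y$ is a block of Boolean variables. Those of $p$ are $z_1,\dots,z_m$, least significant first. Let $\mathsf{code}(\tau,y)$ store to the literals that spell the binary codes of $\tau$ and $y$, and put
\begin{gather*}
\test=\bigoplus_{\tau,\,y}\bigl(\mathsf{code}(\tau,y);\ A_m;\dots;A_1;\ y?\tau;\ B_1;\dots;B_m\bigr),\\
A_i=(z_i!;\ y?i)\oplus\bar z_i!,\qquad B_i=(\bar z_i!;\ y?i)\oplus z_i!.
\end{gather*}

\begin{theorem}\label{thm:nexphard}
Safety verification for $\env(\nocas,\acyc)\parallel\ldr(\nocas)$ is \NEXP-hard, even for register-free programs.
\end{theorem}
\begin{proof}
Let $M$ be the memory of an on-demand computation when the leader reaches $a_0?1$. The leader has loaded no derived message so far, so Lemma~\ref{lem:quant} applies to $M$.

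If an assignment encodes no tile, then $\varphi$ is false under it. Consider an assignment encoding $(p,\tau,y)$. Storing only to true literals determines every choice in $\test$. The values to be loaded from $y$ then form the word $P_m$, where $P_0=\tau$ and
\[
P_i=i\cdot P_{i-1}\ \text{ if $z_i$ is true},\qquad
P_i=P_{i-1}\cdot i\ \text{ otherwise}.
\]
These values are distinct and non-zero, and the leader's stores to $y$ have increasing timestamps. So the loads can succeed exactly if $P_m$ is a subsequence of the sequence stored to $y$.

The encoding of a word of length $2^i$ contains $i$ only once, in the middle. Hence $P_i$ is a subsequence of it exactly if $P_{i-1}$ is a subsequence of the encoding of the half selected by $z_i$. By induction, $\varphi$ says that the word encoded on $y$ has $\tau$ at position $p$.

By Lemma~\ref{lem:quant}, the leader can pass $a_0?1$ exactly if $u=v$. By Theorem~\ref{thm:sem}, the system is unsafe exactly if a tiling exists.
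\end{proof}

Theorems~\ref{thm:nexp} and~\ref{thm:nexphard} prove Theorem~\ref{thm:main}(b).

\section{Conclusion}

As far as safety under RA is concerned, an unbounded CAS-free environment behaves like a recursive procedure. The procedure reads the messages of the distinguished threads, leaves their memory unchanged, and needs recursion depth at most $|\Var|\cdot|\Dom|$. Both upper bounds rest on this description, and both lower bounds use it to evaluate quantifiers. The description depends on the absence of CAS, since two copies of a thread cannot both perform a CAS on the same message. With CAS, verification is undecidable even for a loop-free environment~\cite{GKM}. We have not revisited that separate result.

\end{document}
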